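# Price-and-Track: Optimal Truthful Simulation of Online Algorithms for Regularized Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much welfare is lost when an arbitrary online allocation algorithm is replaced by a truthful mechanism. Resources are divisible, valuations are concave, and bundles lie in a known bounded set. The total allocation pays a non-separable convex regularizer: either any finite monotone one or, under bounded marginal values, a cap-and-penalize regularizer with per-step caps. We make three contributions. (1) We determine the worst-case loss exactly. It is the largest expected gap between the cost of the compensator of an increasing random process and the cost of the process itself. A posted-price mechanism whose agents disclose their types after buying never loses more, and no randomized truthful mechanism has a better worst case. (2) For cap-and-penalize allocation with marginal values in $[L,U]$ and agents that use at most a $1/k$ fraction of each cap, explicit prices of this kind match the competitive ratio of any online algorithm up to a factor that tends to $1$ as $k\to\infty$. (3) Prices that observe only purchases and availability windows achieve the same when agents have no rate limits. For general small agents, they match the ratio up to an additive $o(N)$ term, provided the number of slots is fixed and the caps grow linearly in the number $N$ of agents.

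## 1 Introduction

Posted prices are the standard way to allocate resources online to strategic agents. In several models they are also optimal among all online algorithms, including algorithms that ignore incentives [Huang and Kim, 2015; Tan *et al.*, 2020]. Recently, [Alaviyar *et al.*, 2025] proved this for the Cap-and-Penalize (CNP) regularizer, a model of cap-and-tax carbon pricing, and concluded that strategic behavior adds no difficulty there.

These proofs all compute the optimal competitive ratio and then exhibit prices that reach it. They say nothing when that ratio is unknown, as it is for CNP with per-step resource constraints. They also say nothing about algorithms that use forecasts, learn from the data, or exploit a correlated prior.

This paper compares mechanisms with algorithms directly. Given any online algorithm, we seek a truthful mechanism that does nearly as well on every instance. We find the exact worst-case loss of such a simulation, and show that posted prices attain it.

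| Papers | Arrivals | Regularizer | Benchmark | Main results |
|---|---|---|---|---|
| [Awerbuch *et al.*, 2003] | Adversarial, single-parameter | None | Ratio of a given algorithm | Logarithmic loss in the ratio |
| [Banihashem *et al.*, 2024] | Independent priors | None | A given algorithm, in expectation | Reduction to bundle prices |
| [Ghuge *et al.*, 2025] | Independent, one sample | None | Offline optimum | $1-\epsilon$ for large budgets |
| [Alaviyar *et al.*, 2025] | Adversarial | CNP | Offline optimum | Optimal without per-step caps |
| This paper | Adversarial | Finite convex, or CNP with per-step caps | Any algorithm, on every instance | Exact worst-case loss |

Table 1: Relation to earlier work.

### 1.1 Main Results, Techniques, and Insights

- **An exact formula** (Theorems 1 and 2). Suppose a truthful mechanism must earn a fraction $\lambda$ of an algorithm's welfare, minus a constant. For a finite monotone convex regularizer $R$, the smallest constant that works for all algorithms is
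$$\sup\ \mathbb E\big[R(\lambda\hat Z)-\lambda R(Z)\big].$$
Here $Z$ is the total of an adapted sequence of bundles, and $\hat Z$ is the total of their one-step conditional expectations. For CNP with marginal values in $[0,U]$, the first $R$ is replaced by its $U$-Lipschitz envelope. The optimal mechanism posts convex prices and learns each type after the sale. For a tax $\sigma$ above a cap $c$ that holds $k$ bundles, the loss at $\lambda=1$ is exactly $\sigma c\,k^ke^{-k}/k!$ (Proposition 1).

- **Optimality of posted prices under per-step caps** (Theorems 3 and 4). Consider CNP with marginal values in $[L,U]$ and agents that use at most a $1/k$ fraction of each cap. Any $\alpha$-competitive algorithm yields explicit prices, again with disclosure, whose ratio is $\alpha(1+O(\sqrt{\ln(2\Lambda)/k}))$ for large $k$. Here $\Lambda=\alpha UC_{\rm hard}/(LC_{\rm soft})$. With hard caps only, the instance-wise relative loss is $(1+o(1))\sqrt{2\ln(U/L)/k}$ as $U/L$ and $k/\ln(U/L)$ grow, and the constant $2$ is optimal. Neither bound involves the number of slots or agents.

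- **Disclosure can be removed** (Proposition 2 and Theorem 5). Without rate limits, the same competitive ratio is achieved from purchases and availability windows alone. For arbitrary small agents, a fixed number of slots, and caps linear in $N$, randomized item prices achieve ratio $\alpha$ up to an additive $o(N)$ term.

The formula has a simple interpretation. An algorithm may serve an agent because the agent's report is bad news about future demand. A truthful mechanism cannot reward a lower report, so it can follow only the predictable part of the algorithm's decisions.

### 1.2 Related Work

**Online allocation with regularizers.** Competitive pricing under convex costs is studied in [Huang and Kim, 2015; Azar *et al.*, 2016; Tan *et al.*, 2020; Alaviyar *et al.*, 2025], and [Sang *et al.*, 2026] describe whole families of optimal designs for separable costs. Multiple capacities without costs are treated in [Ma and Simchi-Levi, 2020; Sun *et al.*, 2021], and asymptotic guarantees for non-separable regularizers in [Balseiro *et al.*, 2021]. The benchmark in these works is the offline optimum.

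**From algorithms to prices.** The reductions of [Awerbuch *et al.*, 2003; Banihashem *et al.*, 2024] need single-parameter agents or independent priors. Dynamic prices that imitate specific online algorithms appear in [Cohen *et al.*, 2015; Feldman *et al.*, 2017]. The closest algorithmic idea is Exponential Pricing [Ghuge *et al.*, 2025], whose prices grow exponentially in the excess of consumption over a schedule estimated from samples. Section 4.1 uses prices of that shape, with the schedule generated online by the simulated algorithm. The exact formula and the lower bounds are, to our knowledge, new.

**Martingale methods.** Turning the extremal function of a martingale inequality into an algorithm is Burkholder's method, as used in online learning by [Foster *et al.*, 2018]. [Kesselheim *et al.*, 2026] derive competitive ratios from martingale inequalities, without incentives. Comparisons between a process and its compensator go back to [Burkholder *et al.*, 1972]. The conflict between informative reports and truthfulness is familiar from interdependent values [Jehiel and Moldovanu, 2001].

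## 2 Problem Statement

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Inequalities, positive parts, and minima ($\wedge$) of vectors are coordinatewise.

### 2.1 The Model

**Agents and Supply.** There are $T$ divisible resources, which we call slots. Agents arrive one at a time. Agent $n$ has a type $(v_n,\mathcal X_n)$ and irrevocably receives a bundle $x_n\in\mathcal X_n$. The welfare is
$$\sum_n v_n(x_n)-R\Big(\sum_n x_n\Big).$$

**Algorithms and Mechanisms.** An online algorithm sees each type on arrival and keeps its total allocation in $\operatorname{dom}R=\{R<\infty\}$. A mechanism also charges payments. It is *truthful* if, after every history, reporting the true type maximizes expected value minus payment. Both may be randomized, and $\mathrm{ALG}(I)$ and $\mathrm{MECH}(I)$ denote their expected welfare on an instance $I$.

Replacing an algorithm's bundles by their expectations cannot lower its welfare under the assumptions below. We therefore take the simulated algorithm to be deterministic.

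**Posted Prices.** A posted-price mechanism announces a price function, and the agent buys any utility-maximizing bundle. Under *disclosure*, the agent reveals its type after paying. This cannot affect its own outcome, so the mechanism is truthful. Under *purchase-only* feedback, the seller sees just the purchase and a public label, such as the agent's availability window.

### 2.2 Illustrating Examples

- **Carbon-regularized scheduling.** In [Alaviyar *et al.*, 2025], slot $t$ has carbon intensity $w_t>0$. Measured in units of emissions, $\mathcal X_n$ consists of the bundles supported on a window $\mathcal T_n$ with $\sum_t x_t/w_t\le D_n$ and $x_t\le w_td_n$. Here $D_n$ is the demand and $d_n$ is the rate limit. We use these units throughout.
- **Production costs.** Any finite monotone convex cost of the vector of resources sold is allowed. It need not be separable or have monotone gradients.

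### 2.3 Competitive Ratios and Simulation Loss

An algorithm or mechanism is $\alpha$-competitive on a family of instances if it earns at least $\mathrm{OPT}(I)/\alpha$ on each, where $\mathrm{OPT}$ is the offline optimum. For $\lambda\in(0,1]$, the *simulation loss* is
$$\mathrm{Loss}_\lambda=\sup_{\mathrm{ALG}}\ \inf_{\text{truthful }\mathrm{MECH}}\ \sup_I\ \big[\lambda\,\mathrm{ALG}(I)-\mathrm{MECH}(I)\big],$$
where $I$ ranges over all instances that satisfy Assumptions 1 and 2.

### 2.4 Assumptions

**Assumption 1** (AGENTS). *A compact, convex, down-closed set $\mathcal K\subseteq\mathbb R_+^T$ is known. Each $\mathcal X_n\subseteq\mathcal K$ is nonempty, compact, convex, and down-closed. Each $v_n$ is continuous, concave, and monotone, with $v_n(0)=0$.*

**Assumption 2** (REGULARIZER). *One of the following holds.*

*(G) $R$ is finite, convex, and nondecreasing on $\mathbb R_+^T$, with $R(0)=0$.*

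*(C) $R(y)=r(\|y\|)$ if $y\le\mathbf c=(c_1,\dots,c_T)$, and $R(y)=\infty$ otherwise, where all $c_t>0$. The function $r$ is zero on $[0,C_{\rm soft}]$, is continuous, convex, and nondecreasing on $[0,C_{\rm hard}]$, and is infinite beyond $C_{\rm hard}<\infty$. Moreover, $v_n(x)-v_n(x')\le U\|x-x'\|$ whenever $x'\le x$.*

Case (C) is CNP with per-step caps. The next assumption is used only where stated.

**Assumption 3** (SMALL AGENTS). *Case (C) holds with $C_{\rm soft}>0$. Every $x\in\mathcal K$ has $\|x\|\le C_{\rm soft}/k$ and $x_t\le c_t/k$ for all $t$. Also $v_n(x)\ge L\|x\|$, where $0<L\le U$. We write $\Delta=U/L$.*

## 3 Optimal Truthful Simulation

This section determines $\mathrm{Loss}_\lambda$. All proofs are in the appendix.

### 3.1 PNT-$\Psi$: How It Works

In case (G), put $\bar R=R$ and $\mathcal D=\mathbb R_+^T$. In case (C), let $\bar r(s)=\min_{0\le s'\le s}\{r(s')+U(s-s')\}$. There is a level $C\in[C_{\rm soft},C_{\rm hard}]$ such that $\bar r=r$ on $[0,C]$ and $\bar r$ has slope $U$ beyond $C$. Put
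$$\bar R(y)=\min_{0\le z\le y}\{R(z)+U\|y-z\|\}=\bar r(\|y\wedge\mathbf c\|)+U\|(y-\mathbf c)^+\|$$
and $\mathcal D=\{y\ge 0:\ y\le\mathbf c,\ \|y\|\le C\}$. In both cases $\bar R$ is finite, convex, and nondecreasing. It satisfies $\bar R\le R$, with equality on $\mathcal D$.

Price-and-Track (PNT) runs the given algorithm in the background. Its prices depend on two vectors: its own utilization $u$ and the algorithm's utilization $y$.

**Algorithm 1** Price-and-Track (PNT-$\Psi$)

1. **Inputs:** an online algorithm ALG and a function $\Psi$.
2. **Initialization:** $u=y=0$.
3. **while** a new agent $n$ arrives **do**
4. &emsp;Offer each bundle $x$ with $u+x\in\mathcal D$ at price $\Psi(u+x,y)-\Psi(u,y)$.
5. &emsp;The agent buys $x_n$, pays, and discloses its type.
6. &emsp;Pass the type to ALG, which returns a bundle $a_n$.
7. &emsp;Update $u\leftarrow u+x_n$ and $y\leftarrow y+a_n$.
8. **end while**

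**Definition 1** (POTENTIAL). *A function $\Psi:\mathbb R_+^T\times\operatorname{dom}R\to\mathbb R\cup\{\infty\}$ with $\Psi(0,0)<\infty$ is a $\lambda$-potential if the following hold.*

*(P1) $\Psi(\cdot,y)$ is convex, nondecreasing, and lower semicontinuous.*

*(P2) For all $\delta\in(0,1)$ and all $a\in\mathcal K$ with $y+a\in\operatorname{dom}R$,*
$$\Psi(u,y)\ge\delta\,\Psi(u+\delta\lambda a,\,y+a)+(1-\delta)\,\Psi(u+\delta\lambda a,\,y).$$

*(P3) In case (C), $\Psi(\cdot,y)$ grows at rate at least $U$ in coordinate $t$ wherever $u_t>c_t$ or $\|u\wedge\mathbf c\|>C$.*

### 3.2 Optimal Design of $\Psi$

We begin with the guarantee that every potential provides.

**Lemma 1.** *If $\Psi$ is a $\lambda$-potential, then the final state $(u,y)$ of PNT-$\Psi$ satisfies*
$$\sum_nv_n(x_n)-\Psi(u,y)\ \ge\ \lambda\sum_nv_n(a_n)-\Psi(0,0).$$
*For finite $\Psi$, property (P2) holds if at every $(u,y)$ some subgradient $p$ of $\Psi(\cdot,y)$ satisfies*
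$$\lambda\,p\cdot a\le\Psi(u,y)-\Psi(u,y+a)\tag{1}$$
*for all $a$ as in (P2).*

An *allocation process* is a finite sequence $a_1,\dots,a_N$ of $\mathcal K$-valued random vectors on a finite probability space, adapted to a filtration $(\mathcal F_n)$ with $\mathcal F_0$ trivial. Its total and its *compensator* are
$$Z=\sum_na_n,\qquad \hat Z=\sum_n\mathbb E[a_n\mid\mathcal F_{n-1}].$$
Taking the supremum over all allocation processes, define
$$\Phi(u,y)=\sup\ \mathbb E\big[\bar R(u+\lambda\hat Z)-\lambda R(y+Z)\big].\tag{2}$$

**Theorem 1** (SIMULATION). *Under Assumptions 1 and 2, if $\Phi(0,0)<\infty$, then $\Phi$ is a $\lambda$-potential. For every online algorithm and every instance, PNT-$\Phi$ achieves*
$$\mathrm{MECH}(I)\ge\lambda\,\mathrm{ALG}(I)-\Phi(0,0).$$

The function $\Phi$ does not depend on the algorithm, the number of agents, or their valuations. It prices a sale against the worst way in which the algorithm's future consumption can fall behind its own expectation.

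**Theorem 2** (LOWER BOUND). *Under Assumptions 1 and 2, fix $b<\Phi(0,0)$. There are a deterministic online algorithm and finitely many instances, with linear valuations on $\mathcal K$, such that every truthful mechanism has $\mathrm{MECH}(I)<\lambda\,\mathrm{ALG}(I)-b$ on one of them. Consequently,*
$$\mathrm{Loss}_\lambda=\Phi(0,0)=\sup\ \mathbb E\big[\bar R(\lambda\hat Z)-\lambda R(Z)\big].$$

Thus randomization, public feasible sets, and reports made before the sale do not improve the worst case.

**Remark 1** (OTHER GUARANTEES). *Theorem 1 holds on each instance. It therefore transfers, simultaneously, the algorithm's guarantees under any prior, in random order, and with accurate or inaccurate predictions.*

### 3.3 Case Study: Linear Taxes and Hard Caps

Let $\Gamma_j$ be the sum of $j$ independent standard exponential variables.

**Proposition 1** (ERLANG PRICES). *Let $k$ and $k_1,\dots,k_T$ be positive integers.*

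- ***(Tax)** In case (G) with $T=1$, $\mathcal K=[0,\gamma]$, $c=k\gamma$, and $R(y)=\sigma(y-c)^+$,*
$$\mathrm{Loss}_\lambda=\sigma\gamma\,\mathbb E(\lambda\Gamma_k-k)^+,\qquad \mathrm{Loss}_1=\sigma c\,\frac{k^ke^{-k}}{k!}.$$
- ***(Hard caps)** In case (C) with $\mathcal K=\prod_t[0,\gamma_t]$, $c_t=k_t\gamma_t$, and $C_{\rm soft}=C_{\rm hard}=\|\mathbf c\|$,*
$$\mathrm{Loss}_\lambda=U\sum_t\gamma_t\,\mathbb E(\lambda\Gamma_{k_t}-k_t)^+.$$

In the tax case, suppose the algorithm has room for $j$ more bundles below the cap. An optimal marginal price is then
$$\sigma\Pr[\lambda\gamma\Gamma_j>c-u].$$
For $j=1$ this is the exponential pricing function familiar from online knapsack problems. The constant $k^ke^{-k}/k!\le1/\sqrt{2\pi k}$ also governs the correlation gap of uniform matroids [Yan, 2011].

## 4 Extensions to Competitive Ratios under Resource Constraints

We now work in case (C) and seek multiplicative guarantees from explicit prices.

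### 4.1 An Explicit Potential

Fix $\varepsilon\in(0,1/2)$. Put $\lambda=1-2\varepsilon$, $E=e^{2\varepsilon^2k}-1$, and $\kappa=\varepsilon/E$. For a cap $c>0$, define
$$\pi_c(z)=\min\Big\{1,\ \frac{(e^{2\varepsilon kz/c}-1)^+}{E}\Big\},\qquad G_c(z)=\int_0^z\pi_c,$$
$$\psi_c(s,s')=G_c\big(s-(1-\varepsilon)(s'\wedge c)\big)-\kappa\,(s'\wedge c)-\lambda(s'-c)^+.$$
By convexity, $\bar r(s)=\int(s-c)^+\,\nu(dc)$ for a measure $\nu$ of mass $U$ on $[C_{\rm soft},C]$. Set
$$\Psi(u,y)=\int\psi_c(\|u\|,\|y\|)\,\nu(dc)+U\sum_t\psi_{c_t}(u_t,y_t).\tag{3}$$
The marginal price of a slot is thus a global carbon price plus a local congestion price. For $\Lambda\ge1$, let
$$\ell_k(\Lambda)=\Big(1+\frac1{\ln(e\Lambda)}\Big)\sqrt{\frac{2\ln(1+\Lambda\ln(e\Lambda))}{k}}.$$

**Theorem 3** (CNP WITH RESOURCE CONSTRAINTS). *Under Assumptions 1–3, let $\Lambda$ be as specified below and suppose $\ell_k(\Lambda)<1$. Run PNT with the potential (3), choosing $\varepsilon$ so that $E=\Lambda\ln(e\Lambda)$.*

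*(i) Suppose $r(s)\le\sigma s$ on $[0,C_{\rm hard}]$ for some $\sigma<L$, and let $\Lambda=U/(L-\sigma)$. Then $\mathrm{MECH}(I)\ge(1-\ell_k(\Lambda))\,\mathrm{ALG}(I)$ for every algorithm and every instance.*

*(ii) For arbitrary $r$, suppose ALG is $\alpha$-competitive on some family of instances, and let $\Lambda=\alpha\Delta C_{\rm hard}/C_{\rm soft}$. Then PNT is $\alpha/(1-\ell_k(\Lambda))$-competitive on that family.*

**Theorem 4** (LOWER BOUND). *Take one slot, a hard cap of $k\in\mathbb N$ units, no penalty, and unit demands with linear values in $[L,U]$. Let $\Delta\to\infty$ and $k/\ln\Delta\to\infty$. There is an online algorithm such that every truthful mechanism has*
$$\mathrm{MECH}(I)\le\Big(1-(1-o(1))\sqrt{2\ln\Delta/k}\Big)\mathrm{ALG}(I)$$
*on some instance with $\mathrm{ALG}(I)>0$.*

Hence Theorem 3(i) is asymptotically tight, including its constant.

**Remark 2** (CONNECTION TO EXISTING RESULTS). *Consider the capacitated model of [Alaviyar et al., 2025] under Assumption 3. Its optimal ratio is finite: serve everyone for free until the soft cap or some $c_t$ is reached. That ratio also does not increase with $k$. By Theorem 3(ii), posted prices with disclosure therefore approach it as $k\to\infty$, for every convex penalty. The argument does not determine its value.*

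### 4.2 Prices That Observe Only Purchases

Without rate limits, the seller can infer a worst-case type from each purchase.

**Proposition 2** (NO RATE LIMITS). *Consider the family of all carbon-scheduling instances with public windows, no rate limits, private demands $D_n\le\bar D$, and differentiable valuations with partial derivatives in $[L,U]$. If this family satisfies Assumptions 1–3, then a deterministic purchase-only mechanism achieves the ratio in Theorem 3(ii).*

For general agents we use random price experiments. A *labeled family* is given by a prefix-closed set of sequences of public labels and, for each label, a set of possible types. It contains all instances consistent with these data.

**Theorem 5** (PURCHASE-ONLY ITEM PRICES). *Fix $T$ and $\rho>0$. Under Assumptions 1 and 2(C), consider a labeled family whose instances have at most $N$ agents. Suppose that $\|x\|\le1$ on $\mathcal K$, and that $C_{\rm soft}$ and all $c_t$ are at least $\rho N$. If some online algorithm is $\alpha$-competitive on this family, then a randomized purchase-only mechanism achieves*
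$$\mathrm{MECH}(I)\ge\frac{\mathrm{OPT}(I)}{\alpha}-O\big(UN^{1-1/(2T+5)}\big)$$
*on each of its instances. The mechanism posts linear item prices and may withhold slots. The hidden constant depends only on $T$ and $\rho$.*

We make no claim of computational efficiency for this last mechanism.

## 5 Conclusion and Future Work

For finite monotone convex regularizers and for CNP with per-step caps, the worst-case cost of making an online algorithm truthful equals the best constant in a compensator inequality. Posted prices with disclosure attain it. For CNP with small agents, the search for optimal competitive mechanisms therefore reduces asymptotically to the search for optimal algorithms.

Two questions remain. First, our lower bounds concern the worst algorithm, and they leave open whether large agents separate the optimal truthful and non-truthful competitive ratios for CNP. Second, we do not know whether the exponent in Theorem 5 must depend on $T$.

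## A Proofs for Section 3

### A.1 Proof of Lemma 1

Fix a step with state $(u,y)$, where $u\in\mathcal D$ and $\Psi(u,y)<\infty$. Let $(v,\mathcal X)$ be the agent's type. An optimal purchase $x$ exists by (P1) and compactness, and its price is finite.

**The restriction to $\mathcal D$ is harmless.** In case (C), take any $z\in\mathcal X$ with $u+z\notin\mathcal D$. First lower its coordinates until $u+z\le\mathbf c$, and then lower them until $\|u+z\|\le C$. By (P3), each unit removed saves at least $U$, and it loses at most $U$ of value. So in both cases $x$ maximizes $v(z)-\Psi(u+z,y)$ over all of $\mathcal X$.

**One step.** Let $a$ be the algorithm's bundle and $u'=u+x$. For $\delta\in(0,1)$, consider the alternative purchase
$$z=(1-\delta)x+\delta(1-\delta)\lambda a\in\mathcal X.$$
Concavity and $v(0)=0$ give $v(z)\ge(1-\delta)v(x)+\delta(1-\delta)\lambda v(a)$.

Moreover, $u+z=\delta u+(1-\delta)(u'+\delta\lambda a)$. We apply convexity, then (P2) at $(u',y)$, then monotonicity:
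$$\begin{aligned}\Psi(u+z,y)&\le\delta\Psi(u,y)+(1-\delta)\Psi(u'+\delta\lambda a,y)\\&\le\delta\Psi(u,y)+\Psi(u',y)-\delta\Psi(u',y+a).\end{aligned}$$
Here (P2) also shows that $\Psi(u',y+a)<\infty$.

Substitute both bounds into $v(x)-\Psi(u',y)\ge v(z)-\Psi(u+z,y)$, divide by $\delta$, and let $\delta\to0$. This gives
$$v(x)\ge\lambda v(a)+\Psi(u',y+a)-\Psi(u,y).$$
Summing over the agents proves the first claim.

**Condition (1).** Let $u_1=u+\delta\lambda a$, and let $p$ satisfy (1) at $(u_1,y)$. Then
$$\Psi(u,y)\ge\Psi(u_1,y)-\delta\lambda\,p\cdot a\ge(1-\delta)\Psi(u_1,y)+\delta\Psi(u_1,y+a).\qquad\square$$

### A.2 Proof of Theorem 1

The function $y\mapsto\bar R(y^+)$ is finite and convex on $\mathbb R^T$, so $\bar R$ is continuous. Thus $\Phi(\cdot,y)$ is a supremum of continuous, convex, nondecreasing functions, which gives (P1).

For (P2), consider a process whose first increment is $a$ with probability $\delta$ and $0$ otherwise. This step adds $\delta a$ to the compensator. Continue in each branch with an arbitrary process, padding with zero increments. Taking suprema in the two branches gives (P2).

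For (P3), suppose $u_t>c_t$ or $\|u\wedge\mathbf c\|>C$. The same condition holds at $u+z$ for every $z\ge0$, and there $\bar R$ grows at rate exactly $U$ in coordinate $t$. So does every function in the supremum (2), and hence so does $\Phi$.

Finally, the empty process gives $\Phi(u,y)\ge\bar R(u)-\lambda R(y)$. Since $\bar R=R$ on $\mathcal D$, Lemma 1 completes the proof. $\square$

### A.3 Proof of Theorem 2

We view a finite filtration as a tree whose branches all have positive probability.

**Lemma 2.** *Let $(a_n)_{n\le N}$ be an allocation process with $Z\in\operatorname{dom}R$. Let $(M_n)$ be an $\mathbb R_+^T$-valued martingale on the same tree that takes distinct values at siblings. For $\eta\in(0,1)$, give agent $n$ the feasible set $\mathcal K$ and the valuation $x\mapsto g_n\cdot x$, where*
$$g_n=M_{n-1}+\eta(M_n-M_{n-1}).$$
*Then some deterministic online algorithm allocates $a_n$ to every agent $n$. Every truthful mechanism has expected welfare at most $\mathbb E[M_N\cdot\bar u-R(\bar u)]$ for some random $\bar u\in N\mathcal K$.*

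*Proof.* The values $g_1,\dots,g_n$ identify the current node, so an algorithm can output $a_n$. If the input leaves the tree, it allocates nothing further.

Let $x_n$ be the mechanism's expected allocation at the current node, and let $\bar u=\sum_nx_n$. Fix a node at depth $n-1$ whose children $i$ have conditional probabilities $q_i$, martingale values $M^i$, agent values $g^i$, and allocations $x^i$. Adding the two truthfulness constraints for $i$ and $j$ gives $(g^i-g^j)\cdot(x^i-x^j)\ge0$. Since $g^i-g^j=\eta(M^i-M^j)$,
$$\mathbb E[(M_n-M_{n-1})\cdot x_n\mid\mathcal F_{n-1}]=\tfrac12\sum_{i,j}q_iq_j\,(M^i-M^j)\cdot(x^i-x^j)\ge0.$$
As $g_n=M_n-(1-\eta)(M_n-M_{n-1})$, it follows that
$$\mathbb E[g_n\cdot x_n]\le\mathbb E[M_n\cdot x_n]=\mathbb E[M_N\cdot x_n].$$
By Jensen's inequality, the mechanism's expected cost is at least $\mathbb E R(\bar u)$. $\square$

To prove the theorem, choose a process with $\mathbb E[\bar R(\lambda\hat Z)-\lambda R(Z)]>b$. At each leaf, choose a subgradient $P$ of $y\mapsto\bar R(y^+)$ at $\lambda\hat Z$. It lies in $\mathbb R_+^T$, and in $[0,U]^T$ in case (C).

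Choose $M_N$ in the same set with $\|M_N-P\|\le\eta$, such that $M_n=\mathbb E[M_N\mid\mathcal F_n]$ takes distinct values at siblings. This is possible because siblings average over disjoint sets of leaves, so each unwanted equality defines a proper linear subspace.

Apply Lemma 2. Below, $O(\eta)$ hides constants that depend only on the process, $P$, and $\mathcal K$. The algorithm's expected value is
$$\sum_n\mathbb E[M_{n-1}\cdot a_n]+O(\eta)=\sum_n\mathbb E\big[M_N\cdot\mathbb E[a_n\mid\mathcal F_{n-1}]\big]+O(\eta)=\mathbb E[P\cdot\hat Z]+O(\eta).$$
By $R\ge\bar R$ and the subgradient inequality, every truthful mechanism has expected welfare at most
$$\mathbb E[P\cdot\bar u-\bar R(\bar u)]+O(\eta)\le\mathbb E[\lambda P\cdot\hat Z-\bar R(\lambda\hat Z)]+O(\eta).$$
Hence
$$\mathbb E[\lambda\,\mathrm{ALG}-\mathrm{MECH}]\ge\mathbb E[\bar R(\lambda\hat Z)-\lambda R(Z)]-O(\eta).$$
This exceeds $b$ for small $\eta$, so some leaf gives the required instance. $\square$

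### A.4 Proof of Proposition 1

**Upper bound.** Let $h_j(s)=\mathbb E(s+\lambda\gamma\Gamma_j-c)^+$, with $\Gamma_0=0$. Its right derivative $h_j'$ lies in $[0,1]$ and is nondecreasing in $j$. For $j\ge1$, we have $h_j(s)=\int_0^\infty h_{j-1}(s+\lambda\gamma\tau)e^{-\tau}d\tau$. Integration by parts gives
$$h_j-h_{j-1}=\lambda\gamma h_j'.$$

Extend $h_j$ to real $j\ge0$ by linear interpolation. Then $j\mapsto h_j(s)$ is convex and nondecreasing, and the identity persists for real $j\ge1$. We claim that
$$h_j-h_{j-\tau}\ge\tau\lambda\gamma h_j'\qquad\text{for }0\le\tau\le\min\{1,j\}.$$
For $j\ge1$ this follows from convexity in $j$. For $j\le1$ the left side equals $\tau\lambda\gamma h_1'$, and $h_1'\ge h_j'$.

Define $\psi(s,s')=h_{(c-s')^+/\gamma}(s)-\lambda(s'-c)^+$. Split an increment $a\le\gamma$ of $s'$ into its parts below and above $c$. The claim handles the first part, and $h_j'\le1$ handles the second, so $\psi$ satisfies (1). Also $\psi(s,s')\ge(s-c)^+-\lambda(s'-c)^+$, and $\psi(\cdot,s')$ has slope $1$ beyond $c$.

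Apply Lemma 1 with $\Psi=\sigma\psi$ for the tax, and with $U$ times the sum of these functions over the slots for hard caps. The upper bounds follow from $\psi(0,0)=\gamma\,\mathbb E(\lambda\Gamma_k-k)^+$.

**Lower bound.** Run independent trials that allocate $\gamma$ with probability $q$ and $0$ otherwise. Stop after $k$ successes or $N$ trials. Then $R(Z)=0$, and $\hat Z$ is $\gamma q$ times the number of trials.

As $N\to\infty$ and then $q\to0$, $\hat Z$ converges in distribution to $\gamma\Gamma_k$. Fatou's lemma and Theorem 2 give the matching bound. For hard caps, run this process on one slot after another.

Finally,
$$\mathbb E(\Gamma_k-k)^+=k\Pr[\Gamma_{k+1}>k]-k\Pr[\Gamma_k>k]=k\cdot\frac{k^ke^{-k}}{k!}.\qquad\square$$

## B Proofs for Section 4

### B.1 Proof of Theorem 3

The condition $\ell_k(\Lambda)<1$ ensures $\varepsilon<1/2$. Fix a cap $c$ and put $\theta=2\varepsilon k/c$. The function $\ln(\pi_c+1/E)$ is $\theta$-Lipschitz, so
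$$\pi_c(z-\tau)\ge(1-\theta\tau)\pi_c(z)-\theta\tau/E\qquad(\tau\ge0).$$
Let $0\le a\le c/k$, so that $\theta a/2\le\varepsilon$. Integrating over $\tau\in[0,(1-\varepsilon)a]$ gives
$$G_c(z)-G_c(z-(1-\varepsilon)a)\ge\lambda a\,\pi_c(z)-\kappa a.$$
Split an increment $a$ of $s'$ at $c$, and use $\pi_c\le1$ for the part above $c$. We obtain
$$\psi_c(s,s')-\psi_c(s,s'+a)\ge\lambda a\,\partial_s\psi_c(s,s').$$
By Assumption 3, this applies to every term of (3). Hence $\Psi$ satisfies (1). It also satisfies (P1), and $\Psi(0,0)=0$.

Next, $\pi_c(z)=1$ for $z\ge\varepsilon c$, and the argument of $G_c$ in $\psi_c$ is at least $s-(1-\varepsilon)c$. Thus $\partial_s\psi_c=1$ for $s\ge c$, which gives (P3). Since $G_c(z)\ge(z-\varepsilon c)^+$, we also have
$$\psi_c(s,s')\ge(s-c)^+-\lambda(s'-c)^+-\kappa s'.$$
For $u\in\mathcal D$ and $y\in\operatorname{dom}R$, this yields $\Psi(u,y)\ge R(u)-\lambda R(y)-2U\kappa\|y\|$. By Lemma 1,
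$$\mathrm{MECH}(I)\ge(1-2\varepsilon)\,\mathrm{ALG}(I)-2U\kappa\|y\|.\tag{4}$$

In part (i), $\mathrm{ALG}(I)\ge(L-\sigma)\|y\|$, so $U\|y\|\le\Lambda\,\mathrm{ALG}(I)$.

In part (ii), scaling the algorithm's allocation by $C_{\rm soft}/C_{\rm hard}$ makes it penalty-free. Hence $\mathrm{OPT}(I)\ge L\|y\|C_{\rm soft}/C_{\rm hard}$, that is, $U\|y\|\le\Lambda\,\mathrm{OPT}(I)/\alpha$.

Both claims now follow from (4) and $2\varepsilon+2\kappa\Lambda=\ell_k(\Lambda)$. $\square$

### B.2 Proof of Theorem 4

Fix $\zeta\in(0,1/2)$. Put
$$\delta=\sqrt{2\ln\Delta/k},\qquad n_0=\lfloor(1-2\zeta)k/\zeta\rfloor,\qquad M_0=L\Delta^{\zeta/2}.$$

In an *active* step, with probability $\zeta$ we multiply $M$ by $1-\delta$ and set $a_n=1$. Otherwise we multiply $M$ by $1+\delta\zeta/(1-\zeta)$ and set $a_n=0$.

Steps are active until $n_0$ steps have passed, $k$ units have been allocated, or $M$ has left $[2L,U/2]$. Afterwards $M$ stays constant, and the remaining units are allocated one per step. Pad all branches to a common depth $N$ with zero allocations.

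Then $M$ is a martingale, it stays in $[L,U]$ because $\delta\to0$, and $Z=k$. By Lemma 2, every truthful mechanism has expected welfare at most $kM_0$.

Let $Q$ be the measure with density $M_N/M_0$. As $\eta\to0$, the algorithm's expected welfare tends to
$$\mathbb E\sum_nM_na_n+\mathbb E\sum_n(M_{n-1}-M_n)a_n=kM_0+\delta\zeta M_0\sum_{n\le n_0}Q(\text{step }n\text{ is active}).$$

Under $Q$, the active steps are a stopped sequence of independent trials with down-probability $\zeta(1-\delta)$. Consider $n_0$ such trials without stopping.

- The number of down-steps has mean at most $(1-2\zeta)k$ and variance at most $k$. By Chebyshev's inequality, it is below $k$ with probability $1-o(1)$.
- Each increment of $\ln M$ has mean $(1+o(1))\delta^2\zeta/(2(1-\zeta))$ and variance $O_\zeta(\delta^2)$. The partial sums therefore have means in $[0,(1-\zeta+o(1))\ln\Delta]$ and variances $O_\zeta(\ln\Delta)$. By Kolmogorov's inequality, they all stay within $(\zeta/4)\ln\Delta$ of their means with probability $1-o(1)$. On that event $M$ stays in $[2L,U/2]$.

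So all $n_0$ steps are active with $Q$-probability $1-o(1)$. For small $\eta$, the algorithm's expected welfare is at least $kM_0\big(1+(1-2\zeta-o(1))\delta\big)$. Averaging over the leaves and letting $\zeta\to0$ slowly proves the theorem. $\square$

### B.3 Proof of Proposition 2

Run PNT with the potential (3), but pass ALG an imputed type. This potential is differentiable in $u$. After a purchase $x$, the seller computes
$$p=\nabla_u\Psi(u+x,y),\qquad\mu_0=\max_{t\in\mathcal T_n}w_t(L-p_t)^+.$$
The imputed agent has the same window and linear values
$$\hat g_t=\min\{U,\ p_t+\mu_0/w_t\}\in[L,U].$$
Its demand is $\sum_tx_t/w_t$ if $\mu_0>0$, and $\bar D$ otherwise.

Let $g=\nabla v_n(x)$ and $\mu=\max_{t\in\mathcal T_n}w_t(g_t-p_t)^+$, so that $\mu\ge\mu_0$. By Section A.1, $x$ is optimal over all of $\mathcal X_n$, so it maximizes $(g-p)\cdot z$ there. Hence $g_t=p_t+\mu/w_t$ on the support of $x$. Also $\sum_tx_t/w_t=D_n$ whenever $\mu>0$.

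It follows that the imputed feasible set contains $\mathcal X_n$, and that $\hat g_t=p_t+\mu_0/w_t$ on the support of $x$. So $x$ satisfies the first-order condition for the imputed agent and is an optimal purchase for it too.

Furthermore, $g_t-\hat g_t\le(\mu-\mu_0)/w_t$ on the window, with equality on the support of $x$. By concavity, every $z\in\mathcal X_n$ satisfies
$$v_n(z)-\hat g\cdot z\le v_n(x)-\hat g\cdot x+(g-\hat g)\cdot(z-x)\le v_n(x)-\hat g\cdot x=:\delta_n.$$
Taking $z=0$ shows that $\delta_n\ge0$.

The execution is thus a valid run of PNT on the imputed instance $\hat I$, which belongs to the family. Moreover,
$$\mathrm{MECH}(I)=\mathrm{MECH}(\hat I)+\sum_n\delta_n,\qquad\mathrm{OPT}(I)\le\mathrm{OPT}(\hat I)+\sum_n\delta_n.$$
Applying Theorem 3(ii) to $\hat I$ proves the claim. $\square$

### B.4 Proof of Theorem 5

Scale values so that $U=1$. Put
$$m=\lfloor N^{1/(2T+5)}\rfloor,\qquad\mathcal G=\{0,\tfrac1m,\dots,1\}^T,\qquad B=|\mathcal G|^2m^3,\qquad\lambda=1-\tfrac2{\rho m}.$$
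We may assume $\lambda>0$, since otherwise the bound is trivial. Note that $mB=O(N/m)$. Divide the arrivals into batches of $B$ agents, and each batch into blocks of $m$ agents.

**Surplus functions.** For $p\ge0$, let $s_n(p)=\max_{x\in\mathcal X_n}\{v_n(x)-p\cdot x\}$. This function takes values in $[0,1]$, is $1$-Lipschitz in the $\ell_\infty$ norm, and satisfies $s_n(p)=s_n(p\wedge\mathbf 1)$. Withholding a slot gives the same surplus as pricing it at $1$. Let $S_j$ be the sum of the $s_n$ over batch $j$.

Convex duality gives
$$\mathrm{OPT}=\inf_{p\ge0}\Big\{\sum_ns_n(p)+\max_{y\ge0}\,[p\cdot y-R(y)]\Big\}.\tag{5}$$

**Experiments.** In each block, choose one agent uniformly at random. Offer it the prices $p+\xi\mathbf 1$, where $p\in\mathcal G$ and $\xi\in[0,1]$ are uniform and independent. For almost every $\xi$, the volume it buys equals $-\frac d{d\xi}s_n(p+\xi\mathbf 1)$. Since $s_n(p+\mathbf 1)=0$, the expected volume given $n$ and $p$ is $s_n(p)$.

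Let $\hat S_j(p)$ be $m|\mathcal G|$ times the volume sold in the experiments of batch $j$ with base point $p$. This is an unbiased estimate of $S_j(p)$, with variance at most $Bm|\mathcal G|$. Hence
$$\mathbb E\max_{p\in\mathcal G}|\hat S_j(p)-S_j(p)|\le|\mathcal G|\sqrt{Bm}=B/m.$$

**Virtual batches.** After a complete batch $j$, choose possible types with the observed labels whose total surplus $\tilde S_j$ fits $\hat S_j$ on $\mathcal G$ within $B/m$ of the best fit, in the maximum norm. The real types are one candidate. Together with the Lipschitz bound, this shows that
$$d_j:=\sup_{p\ge0}|\tilde S_j(p)-S_j(p)|\quad\text{satisfies}\quad\mathbb E\,d_j\le5B/m.$$

Pass the virtual types to ALG. It allocates a total $a_j$ of total value $W_j$, and $W_j\le\tilde S_j(p)+p\cdot a_j$ for every $p\ge0$. The virtual instance $\tilde I$ belongs to the family. By (5), and allowing for an incomplete last batch,
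$$\mathrm{OPT}(\tilde I)\ge\mathrm{OPT}(I)-B-\sum_jd_j.$$

**Regular prices.** Let $u$ count the sales outside experiments, and let $z=\lambda y-u$ at the start of a batch. Throughout that batch, price slot $t$ at $\phi(z_t)$, where
$$\phi(s)=\min\Big\{1,\ \Big(1-\frac{s-B}{mB}\Big)^+\Big\}.$$
Withhold the slot if $z_t<B$, in which case $\phi(z_t)=1$. A batch buys at most $B$ units, so $u\le\lambda y$ at all times.

The experiments sell a total $\tilde u$ with $\|\tilde u\|\le2N/m=(1-\lambda)\rho N$. Thus $R(\tilde u/(1-\lambda))=0$, and convexity gives $R(u+\tilde u)\le\lambda R(y)$. In particular, all caps are respected.

Let $p_j$ be the regular price vector in batch $j$, and let $X_j$ be the regular sales. The regular buyers obtain value at least
$$S_j(p_j)-B/m+p_j\cdot X_j\ \ge\ \lambda W_j-p_j\cdot(\lambda a_j-X_j)-d_j-B/m.$$

Let $H(z)=\sum_t\int_0^{z_t}\phi$. Its gradient is $1/(mB)$-Lipschitz, and $0\le H\le T(m+1)B$ on $\mathbb R_+^T$. Batch $j$ changes $z$ by $\lambda a_j-X_j$, whose squared Euclidean norm is at most $2B^2$. Telescoping $H$ gives
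$$\sum_jp_j\cdot(\lambda a_j-X_j)\le T(m+1)B+N/m=O(N/m).$$

All other purchases have nonnegative value. Taking expectations, we conclude that
$$\mathrm{MECH}(I)\ge\lambda\,\mathbb E\,\mathrm{ALG}(\tilde I)-O(N/m)\ge\frac{\mathrm{OPT}(I)}\alpha-O(N/m),$$
where the last step uses $\mathrm{OPT}(I)\le N$ and $1-\lambda=O(1/m)$. $\square$
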